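# An entrywise proof of the SMASH error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the error bounds of Cai, Chow, Saad and Xi for the HSS and $\mathcal H^2$ approximations computed by SMASH. The setting is that of their analysis: the tree is perfect, the rank bounds do not decrease towards the root, the leaf size is at most the branching number times the leaf rank bound, and the arithmetic is exact. The proof follows the largest entry of the error from the root to the leaves. One local estimate and one scalar recurrence cover both matrix formats and give an entrywise bound. The Frobenius norm bounds then follow with their original constants. The only exception is the HSS bound for a two-level tree, which is false as printed and is proved here with its missing term restored.

**Key words.** hierarchical rank structure, nested basis, interpolative decomposition, error analysis

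## 1. Introduction

Hierarchical matrices with nested bases represent a dense kernel matrix by a collection of small generators. SMASH, introduced by Cai, Chow, Saad and Xi [6], computes these generators by interpolative decompositions on successively coarser subsets of the points. The main theoretical result of [6] bounds the global error in terms of the local compression tolerances. It is Theorem 4.5 there for HSS matrices and Theorem 4.7 for $\mathcal H^2$ matrices.

Error estimates for nested bases fall roughly into three groups. The first group concerns orthonormal bases, which do not amplify local errors; see [1] for a recent HSS result. The second concerns nested polynomial interpolation, where errors are measured in the supremum norm and their amplification is controlled by Lebesgue constants [3, 5]. The third concerns bases built from selected rows and columns. It includes the multilevel estimates for nested cross approximation by Bebendorf and Venn [2] and by Börm and Christophersen [4], as well as the single-block estimates in [9, 10].

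The analysis in [6] belongs to the third group. It uses four lemmas to bound the Frobenius norms of the generators, the farfield errors, the nearfield errors, and the sum of their squares over a level. It then expands a telescoping product and estimates products of block diagonal matrices. This last part is carried out a second time for $\mathcal H^2$ matrices.

### 1.1. Contributions

We treat SMASH in the manner of the second group. Under the assumptions listed in Section 2, which are those used in [6, Section 4], this has the following benefits.

*1. A shorter proof.* A single local estimate covers farfield and nearfield blocks, and the rest of the proof is the scalar recurrence (3.4). No sums over blocks or norms of multilevel bases are needed. The two matrix formats are handled together, and no lemma of [6] is used.

*2. A stronger conclusion.* We bound every entry of the error, and we do so relative to $\|A\|_2$ instead of $\|A\|_F$. Theorems 4.5 and 4.7 and Corollaries 4.6 and 4.8 of [6] follow by comparing constants. For the first of these, the tree must have at least three levels or the constant must be corrected. Example 4.1 shows that this qualification is unavoidable.

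The ingredients are classical. Propagating a supremum norm through successive interpolations is the Lebesgue constant technique mentioned above. Replacing a block by its residual after interpolation is done in [4, 6, 9]. Studying one entry through the skeleton bordered by one row and one column is familiar from Goreinov and Tyrtyshnikov [7]. Our contribution is to combine these devices with a polarization identity so that the constants of [6] come out directly.

### 1.2. Outline and Notation

Section 2 recalls the construction and its assumptions. Section 3 contains the proof. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes. We use the following notation:

- $A$ is a real or complex $n\times n$ matrix, $\hat A$ is its SMASH approximation, and $E=A-\hat A$;
- $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Euclidean or spectral norm, the Frobenius norm, and the largest modulus of an entry;
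- $M|_{\mathbf i}$ and $M|_{\mathbf i\times\mathbf j}$ are the submatrices of $M$ with the indicated rows, or rows and columns;
- in a pair of nodes $(i,j)$, both nodes lie on the same level, sets attached to $i$ contain row indices, and sets attached to $j$ contain column indices.

## 2. Review of the construction

### 2.1. Tree and index sets

The boxes that partition the domain form a perfect $b$-ary tree with $L\ge2$ levels and with the root on level 1. Here $b=2$ for HSS matrices, and $b=2^d$ for $\mathcal H^2$ matrices in dimension $d$. Two boxes are *well separated* if the sum of their radii is at most $\tau$ times the distance between their centers, where $\tau\in(0,1)$ is fixed.

A pair $(i,j)$ is *admissible* if $i\ne j$ (HSS), or if its boxes are well separated ($\mathcal H^2$). In both cases the root pair is inadmissible, and the children of an admissible pair form admissible pairs. For $\mathcal H^2$ matrices this holds because passing to a child halves the radius and moves the center by half the old radius.

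Each node $i$ has an active index set $\bar{\mathbf i}$, and each nonroot node has a skeleton $\hat{\mathbf i}\subseteq\bar{\mathbf i}$. At a leaf, $\bar{\mathbf i}$ consists of all indices in the box. At any other node it is the union of the skeletons of the children. The column sets $\bar{\mathbf j}$ and $\hat{\mathbf j}$ are defined in the same way.

We assume that there are integers $r_2\ge\dots\ge r_L=r_{L+1}\ge1$ such that, on each level $l\ge2$,

$$
|\hat{\mathbf i}|,\ |\hat{\mathbf j}|\le r_l,\qquad |\bar{\mathbf i}|,\ |\bar{\mathbf j}|\le b\,r_{l+1}. \tag{2.1}
$$

The first condition and the monotonicity are [6, (4.3)]. The second condition is automatic except at the leaves. In [6] it is used on all levels, in the proof of Lemma 4.4 and in the derivation of Theorem 4.7. Example 4.2 shows that a bound on the leaf size is needed. Since there are $b^{L-1}$ leaves, (2.1) gives $n\le b^Lr_L$.

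### 2.2. Farfield and nearfield blocks

Each nonroot node has farfield bases $\hat U_i,\hat V_i$ obtained from a kernel expansion. In the HSS case it also has nearfield bases $S_i,T_i$ obtained from truncated SVDs. For $\mathcal H^2$ matrices, $S_i$ and $T_i$ are empty and we put $\epsilon_{\rm SVD}=0$.

The tolerances have the following meaning. Let $(i,j)$ be admissible. If the pair is well separated, then

$$
A|_{\bar{\mathbf i}\times\bar{\mathbf j}}=\hat U_i\hat B_{ij}\hat V_j^T+R,\qquad \|R\|_{\max}\le\epsilon_{\rm far}\|A\|_2 . \tag{2.2}
$$

Otherwise we are in the HSS case, the block takes part in both truncated SVDs, and for some matrices $Z,Z'$,

$$
A|_{\bar{\mathbf i}\times\bar{\mathbf j}}=S_iZ+R=Z'T_j^T+R',\qquad
\|R\|_F,\ \|R'\|_F\le\sqrt{|\bar{\mathbf i}|\,|\bar{\mathbf j}|}\;\epsilon_{\rm SVD}\|A\|_2 . \tag{2.3}
$$

These are the input conditions (2.7), (2.9), (3.7), (3.8), (3.11) and (3.12) of [6]. We have only weakened them, by replacing the maximum norm or spectral norm of a submatrix of $A$ with $\|A\|_2$.

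### 2.3. Strong rank-revealing QR

Given $s>1$ and a matrix $C$ of rank $k$, the algorithm of Gu and Eisenstat [8] applied to $C^T$ selects $k$ rows of $C$. It expresses every row of $C$ as a combination of these, with coefficients of modulus at most $s$. SMASH applies it to $[\hat U_i,S_i]$ and $[\hat V_j,T_j]$. This defines the skeletons, together with matrices $\Phi_i,\Psi_j$ such that

$$
[\hat U_i,S_i]=\Phi_i\,[\hat U_i,S_i]\big|_{\hat{\mathbf i}},\qquad
[\hat V_j,T_j]=\Psi_j\,[\hat V_j,T_j]\big|_{\hat{\mathbf j}},\qquad
\|\Phi_i\|_{\max},\ \|\Psi_j\|_{\max}\le s. \tag{2.4}
$$

At a leaf these matrices are the basis generators. At any other node they are the stacked transfer matrices of the children. As in [6], rounding errors are ignored.

### 2.4. Levelwise representation

Let $U^{(l)}=\operatorname{diag}(\Phi_i)$ and $V^{(l)}=\operatorname{diag}(\Psi_j)$, taken over the nodes on level $l$. The output of SMASH is $\hat A=\hat A^{(L)}$, where

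$$
\hat A^{(1)}=B^{(1)},\qquad \hat A^{(l)}=U^{(l)}\hat A^{(l-1)}\big(V^{(l)}\big)^T+B^{(l)}\quad(2\le l\le L).
$$

The matrix $B^{(L)}$ agrees with $A$ on the inadmissible leaf blocks. For $l<L$, the matrix $B^{(l)}$ agrees with $A$ on each block $\hat{\mathbf i}\times\hat{\mathbf j}$ for which $(i,j)$ is an admissible pair on level $l+1$ with inadmissible parents. All other entries of these matrices are zero. This is the telescoping form in [6, (4.10) and (4.14)].

We read this definition block by block. For a pair on level $l$, put $\hat A_{ij}=\hat A^{(l)}|_{\bar{\mathbf i}\times\bar{\mathbf j}}$. If $(i,j)$ is inadmissible, then so are its ancestor pairs, and only $B^{(l)}$ contributes to $\hat A_{ij}$. In particular, $E$ vanishes on inadmissible leaf blocks. If $(i,j)$ is admissible, then $B^{(l)}$ vanishes on the block. With $(p,q)$ denoting the parents, we then have

$$
\hat A_{ij}=\Phi_iK_{ij}\Psi_j^T,\qquad
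K_{ij}=\begin{cases}\hat A_{pq}|_{\hat{\mathbf i}\times\hat{\mathbf j}}&\text{if $(p,q)$ is admissible},\\[2pt]
A|_{\hat{\mathbf i}\times\hat{\mathbf j}}&\text{otherwise.}\end{cases} \tag{2.5}
$$

## 3. Error analysis

Throughout this section we assume (2.1)–(2.4) and write

$$
\delta=\max\{\epsilon_{\rm far},\epsilon_{\rm SVD}\}\,\|A\|_2,\qquad
\lambda_l=\prod_{k=l}^L(sr_k)^2 .
$$

We first bound the error of one interpolation step.

**Lemma 3.1.** *Every admissible pair $(i,j)$ on level $l$ satisfies*

$$
\big\|A|_{\bar{\mathbf i}\times\bar{\mathbf j}}-\Phi_i\,A|_{\hat{\mathbf i}\times\hat{\mathbf j}}\,\Psi_j^T\big\|_{\max}\le4(sr_l)^2\delta .
$$

*Proof.* Put $M=A|_{\bar{\mathbf i}\times\bar{\mathbf j}}$, and fix $x\in\bar{\mathbf i}$ and $y\in\bar{\mathbf j}$. Let $u^T$ be row $x$ of $\Phi_i$ and let $v^T$ be row $y$ of $\Psi_j$, extended by zeros to $\bar{\mathbf i}$ and $\bar{\mathbf j}$. Then $\|u\|_2^2,\|v\|_2^2\le s^2r_l$. With the coordinate vectors $e_x,e_y$, set $\alpha_\pm=e_x\pm u$ and $\beta_\pm=e_y\pm v$. The entry to be estimated is

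$$
e_x^TMe_y-u^TMv=\tfrac12\big(\alpha_-^TM\beta_++\alpha_+^TM\beta_-\big). \tag{3.1}
$$

By (2.4), $\alpha_-^T[\hat U_i,S_i]=0$ and $\beta_-^T[\hat V_j,T_j]=0$. On the right of (3.1) we may therefore replace the first $M$ by $R$ and the second by $R'$, where $R'=R$ in case (2.2).

Only the rows $\hat{\mathbf i}\cup\{x\}$ and the columns $\hat{\mathbf j}\cup\{y\}$ enter (3.1). On this submatrix both residuals have Frobenius norm at most $2r_l\delta$. In case (2.2), this is because there are at most $(r_l+1)^2$ entries, each of modulus at most $\delta$. In case (2.3), it is because $b=2$ and so $|\bar{\mathbf i}|,|\bar{\mathbf j}|\le2r_l$.

By the Cauchy–Schwarz inequality, the inequality $tt'\le(t^2+t'^2)/2$ and the parallelogram law, the modulus of (3.1) is at most

$$
r_l\delta\big(\|\alpha_-\|_2\|\beta_+\|_2+\|\alpha_+\|_2\|\beta_-\|_2\big)
\le r_l\delta\big(2+\|u\|_2^2+\|v\|_2^2\big)\le4s^2r_l^2\delta. \qquad\square
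$$

The global estimate follows by induction over the levels.

**Theorem 3.2.** *On a perfect $b$-ary tree with $L\ge2$ levels, and under (2.1)–(2.4), the HSS and $\mathcal H^2$ constructions satisfy*

$$
\|E\|_{\max}\le4\delta\sum_{l=2}^L\lambda_l \tag{3.2}
$$

*and*

$$
\|E\|_F\le C_0\,\delta,\qquad C_0=4b^Lr_L\sum_{l=2}^L\lambda_l . \tag{3.3}
$$

*Proof.* Let $\eta_l$ be the maximum of $\|A|_{\bar{\mathbf i}\times\bar{\mathbf j}}-\hat A_{ij}\|_{\max}$ over the admissible pairs on level $l$, with $\eta_l=0$ if there are none. Then $\eta_1=0$ and $\eta_L=\|E\|_{\max}$. For an admissible pair on level $l$, (2.5) gives

$$
A|_{\bar{\mathbf i}\times\bar{\mathbf j}}-\hat A_{ij}
=\big(A|_{\bar{\mathbf i}\times\bar{\mathbf j}}-\Phi_iA|_{\hat{\mathbf i}\times\hat{\mathbf j}}\Psi_j^T\big)
+\Phi_i\big(A|_{\hat{\mathbf i}\times\hat{\mathbf j}}-K_{ij}\big)\Psi_j^T .
$$

Lemma 3.1 bounds the first term. The middle factor of the second term is either zero or a submatrix of the error of the admissible parent pair. Each entry of the second term is thus a sum of at most $r_l^2$ numbers of modulus at most $s^2\eta_{l-1}$. Hence

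$$
\eta_l\le(sr_l)^2\,(4\delta+\eta_{l-1}). \tag{3.4}
$$

Iterating (3.4) gives (3.2). Since $\|E\|_F\le n\|E\|_{\max}$ and $n\le b^Lr_L$, we obtain (3.3). $\square$

It remains to compare $C_0$ with the constants of [6].

**Corollary 3.3** (Theorems 4.5 and 4.7 of [6]). *Under the assumptions of Theorem 3.2, the $\mathcal H^2$ construction satisfies $\|E\|_F\le C\epsilon_{\rm far}\|A\|_F$, where*

$$
C=\sum_{l=2}^L2^{dL+2}s^{2L-2l+2}(r_l\cdots r_L)^2\,r_{l+1}.
$$

*For $L\ge3$, the HSS construction satisfies*

$$
\|E\|_F\le C_1\epsilon_{\rm SVD}\|A\|_F+C_2\epsilon_{\rm far}\|A\|_F,
$$

*where $C_2$ is $C$ with $d=1$ and*

$$
C_1=\sum_{l=2}^{L-1}2^{L+l/2+2}s^{2L-2l+2}(r_{l+1}\cdots r_L)^2\,r_{l+1}^{3/2}\,r_l^{5/2}.
$$

*For $L=2$ the HSS bound holds with the sum in $C_1$ extended to $l=L$.*

*Proof.* We have $\delta\le(\epsilon_{\rm SVD}+\epsilon_{\rm far})\|A\|_F$, so it suffices to show that each constant is at least $C_0$. For $C$ and $C_2$ this follows from $r_{l+1}\ge r_L$, since both have the form $4b^L\sum_{l=2}^L\lambda_lr_{l+1}$. Next, for $L\ge3$,

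$$
C_1=2^{L+2}\sum_{l=2}^{L-1}2^{l/2}r_{l+1}^{3/2}r_l^{1/2}\lambda_l\ \ge\ 2^{L+2}r_L\cdot2\sum_{l=2}^{L-1}\lambda_l\ \ge\ C_0,
$$

because $\lambda_{L-1}\ge\lambda_L$. For $L=2$, the extended sum equals $2^5r_2^2\lambda_2\ge C_0$. $\square$

**Corollary 3.4.** *If, in addition to the assumptions of Theorem 3.2, $r_l\le r$ for all $l$ and some $r\ge2$, then*

$$
\|E\|_F\le3\,(b\,r^2s^2)^L\max\{\epsilon_{\rm far},\epsilon_{\rm SVD}\}\,\|A\|_2 .
$$

*Proof.* Since $(sr)^2\ge4$, we have $\sum_l\lambda_l\le\frac43(sr)^{2L-2}$. Therefore $C_0\le\frac{16}{3s^2r}(br^2s^2)^L\le3(br^2s^2)^L$. $\square$

This implies Corollaries 4.6 and 4.8 of [6] for every $L\ge2$. Their bounds are $(2r^2s^2)^L(16\epsilon_{\rm SVD}+8\epsilon_{\rm far})\|A\|_F$ and $8(2^dr^2s^2)^L\epsilon_{\rm far}\|A\|_F$, respectively.

## 4. Examples

The following HSS examples are not needed for the proof. They explain the correction for $L=2$ and the condition on the leaf size. In both, each farfield basis is a single column of ones, and $\tau$ is so small that no pair is well separated. Condition (2.2) is then vacuous, and $\epsilon_{\rm far}$ can be taken arbitrarily small without changing $\hat A$.

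**Example 4.1 (two levels).** For $L=2$, the printed constant $C_1$ is an empty sum. The reason is that the nearfield error at the leaves is dropped in the last step of [6, (4.13)].

Take the kernel $1/(x-y)$, with arbitrary diagonal values, on six distinct points of $[0,1]$, three in each half. The two off-diagonal blocks are nonsingular Cauchy matrices of order three with the same singular values. The entries of each have one sign, so the largest singular value is simple by Perron's theorem. Choose $\epsilon_{\rm SVD}<1$ so that exactly one singular vector is kept.

Then (2.1) holds with $r_2=2$, and the off-diagonal blocks of $\hat A$ have rank at most two. Thus $E\ne0$, whereas the printed bound $C_2\epsilon_{\rm far}\|A\|_F$ can be made arbitrarily small.

**Example 4.2 (large leaves).** Fix $L$ and $\epsilon\in(0,1)$, and put $m\ge2$ points in each leaf. Let $x,x'$ be two row indices in one leaf, and let $y,y'$ be two column indices in its sibling. Set

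$$
A=\mathbf 1\mathbf 1^T+\tfrac{\epsilon m}{2}(e_x-e_{x'})(e_y-e_{y'})^T,
$$

where $\mathbf 1$ is the vector of ones. Each nearfield block row or column is either constant, or has a leading singular value of at least $m$ with constant singular vectors and one further nonzero singular value $\epsilon m$. With $\epsilon_{\rm SVD}=\epsilon$, all bases may therefore be taken constant. Then $r_l=1$ for all $l$, and $\{x\}$ and $\{y\}$ are valid skeletons.

On the block of these two leaves, every entry of $\hat A$ equals $1+\epsilon m/2$. Hence $\|E\|_F\ge\epsilon m^2/2$, while $\|A\|_F\le2^Lm$. The relative error is unbounded as $m\to\infty$. Without a bound on the leaf size, no estimate with constants depending only on $L$, $s$ and the $r_l$ can follow from the remaining assumptions.

## 5. Conclusion

On perfect trees and under (2.1)–(2.4), the SMASH error bounds reduce to one estimate on a bordered skeleton and the recurrence (3.4). The argument applies to HSS and $\mathcal H^2$ matrices at once and controls every entry of the error. Like the original bounds, ours grow exponentially with the number of levels, and we do not claim that this growth is sharp.
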